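# Two-sided approximation to Bayes risk without the order of play

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper asks when player II in a repeated game can make average risk converge to the Bayes envelope, from above and from below, knowing how often each of player I's moves has occurred but not in what order. We consider games whose loss functions form a bounded set, compact under pointwise convergence. The main result is that such convergence is attainable, uniformly in player I's moves, whenever the one-sided bound is attainable with full knowledge of the past. If the one-sided rate is a negative power of $n$, the two-sided rate is $O(1/\log\log n)$. We also construct a game with one-sided rate $O(n^{-1/14}\log n)$ in which the order $1/\log\log n$ cannot be improved.

We use the notation of Gilliland [5]. Player I has a set $M$ of moves, player II has a set $N^*$ of loss functions on $M$, and $\epsilon\sigma$ is the value of $\sigma$ at $\epsilon$. Throughout we assume

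(A1) $N^*$ is compact under pointwise convergence;

(A2) $0\le \epsilon\sigma\le B<\infty$ for all $\epsilon\in M$, $\sigma\in N^*$.

For countable $M$ these are the first two conditions of [5]. The closed convex hull $K$ of $N^*$ is compact and consists of the risk functions of player II's randomized moves.

Identify $\epsilon$ with the unit mass at $\epsilon$. For a finitely supported signed measure $w$ put
$$|w|=\sum_\epsilon|w(\epsilon)|,\qquad w\sigma=\sum_\epsilon w(\epsilon)\,\epsilon\sigma,\qquad R(w)=\min_{\sigma\in K}w\sigma .$$
The envelope $R$ is concave and positively homogeneous, and $|R(w)-R(w')|\le B|w-w'|$.

A strategy chooses $\sigma_i\in K$ as a function of $\epsilon_1,\dots,\epsilon_{i-1}$. Let $G_i$ be the empirical distribution of the first $i$ moves and $E_i=iG_i$. The regret is
$$D_n=\sum_{i=1}^n\epsilon_i\sigma_i-R(E_n),\qquad D_0=0.$$
Call the strategy *order-free* if $\sigma_i=u(E_{i-1})$ for some function $u$, that is, if $\sigma_i$ depends only on $i$ and $G_{i-1}$. Define
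$$V_n=\inf_{\text{all strategies}}\ \sup_{\boldsymbol\epsilon}\ \max_{0\le i\le n}D_i,\qquad W_n=\inf_{\text{order-free}}\ \sup_{\boldsymbol\epsilon}\ \max_{0\le i\le n}|D_i| .$$
Both sequences are non-decreasing, $0\le V_n\le W_n$, and both infima are attained by Tychonoff's theorem.

The problem posed in [5], following Hannan [8], concerns $W_n$. That paper treats games with $M$ totally bounded in the loss metric, and games with countable $M$ and loss functions bounded in $l_1$. Most later work concerns $V_n$; see [3].

Lower bounds on $D_n$ were obtained for regularized Bayes responses by Gofer and Mansour [6] and by Guzmán, Mehta and Mortazavi [7]. Blum, Gunasekar, Lykouris and Srebro [2] used such a bound to equalize error rates across groups. Good regularizers are known to exist for centrally symmetric linear problems (Srebro, Sridharan and Tewari [12]; Gatmiry, Schneider and Jegelka [4]) and under a covering assumption (Ross and Bagnell [11]). Combined with the lower bounds, these give control of $W_n$ under structural hypotheses. We make no such hypothesis, and we know of no earlier comparison of $W_n$ with $V_n$ in general games.

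Each of the two requirements in the definition of $W_n$ costs at most $B$ when imposed alone (Section 4). The difficulty lies in combining them. A player who is far below the envelope could give the surplus back, but an order-free player may be unable to tell that a surplus exists.

**2. The main result.** In this section we scale the losses so that $B=1$. Duality will lead to paths along which moves are withdrawn as well as added. We first prove two lemmas for handling such paths.

Fix an integer $k\ge1$ and a strategy attaining $V_k$, and put $\delta=V_k/k$. For a counting measure $X$, let $\mathcal C(X)\subset K$ be the set of responses of this strategy to lists of fewer than $k$ moves from the support of $X$, the empty list included. This set increases with $X$, and has at most $(n+1)^k$ elements if $|X|\le n$. The first lemma is a form of the mistake-driven argument of [1] and [9].

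LEMMA 1. *Let $g\in K$ and let $Z_1\le\dots\le Z_{m+1}$ be counting measures. For all but at most $k-1$ indices $i\le m$ there is a $u\in\mathcal C(Z_i)$ with $u\le g+\delta$ on the support of $Z_{i+1}$.*

PROOF. Start with the empty list, and let $u$ denote the response to the current list. For $i=1,\dots,m+1$ in turn, as long as some $\epsilon$ in the support of $Z_i$ has $\epsilon u>\epsilon g+\delta$, append it to the list. The list cannot reach length $k$, since the regret on it would exceed $k\delta=V_k$. If nothing is appended at turn $i+1$, the response at the end of turn $i$ has the required property. ∎

The next lemma concerns a passage from $C+S$ to $C+A$ in $m$ parts, the $i$th of which adds $A_i$ and withdraws $S_i$.

LEMMA 2. *Let $C,A_i,S_i$, $1\le i\le m$, be counting measures with $|C|\le n$, $|A_i|+|S_i|\le L$ and $mL\le n$. Put $A=\sum A_i$, $S=\sum S_i$, and*
$$Y_i=C+\sum_{h<i}A_h+\sum_{h>i}S_h,\qquad \mu_i=\min\{(A_i-S_i)u\mid u\in\mathcal C(Y_i)\}.$$
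*Then, for every integer $r\ge1$,*
$$\sum_{i=1}^m\mu_i\le R(C+A)-R(C+S)+2n\,(V_r/r+r\delta)+r^2kL. \tag{1}$$

PROOF. Let $I_1,\dots,I_r$ be independent and uniform on $\{1,\dots,m\}$, and put $\hat S=(m/r)\sum_aS_{I_a}$. We first show, as in (22) of [5], that
$$R(C+S)\le \mathbf E\,R(C+\hat S)+2nV_r/r. \tag{2}$$
Given the indices, draw $\epsilon_a$ independently from the subprobability $(C+mS_{I_a})/2n$, setting $\epsilon_a=0$ with the remaining probability. Apply a strategy attaining $V_r$ to the nonzero draws. Unconditionally the $\epsilon_a$ are independent with mean $(C+S)/2n$, so the expected total risk is at least $rR(C+S)/2n$. It is at most $\mathbf ER(\sum\epsilon_a)+V_r$. By concavity, $\mathbf ER(\sum\epsilon_a)\le r\,\mathbf ER(C+\hat S)/2n$. This gives (2).

Next let $g_0$ be Bayes against $C+A$. Suppose that the indices are distinct, and arrange them as $i_1>\dots>i_r$. We construct $g_1,\dots,g_r$ by going backward in time. Given $g_{l-1}$, apply Lemma 1 with $g=g_{l-1}$ and
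$$Z_i=C+S_{i_1}+\dots+S_{i_{l-1}}+\sum_{h<i}A_h .$$
Fix all choices in advance, so that the exceptional set depends only on $i_1,\dots,i_{l-1}$. If $i_l$ is not exceptional, let $g_l$ be the element supplied by the lemma for $i=i_l$. Since $Z_{i_l}\le Y_{i_l}$, we have $g_l\in\mathcal C(Y_{i_l})$.

Say that the construction fails if two indices coincide or an exceptional index is met. In that case some $I_a$ either equals another index or, for some $l\le r$, lies in the exceptional set determined by the $l-1$ largest of the other indices. Given the other indices, this allows at most $rk$ values of $I_a$. Failure therefore has probability at most $r^2k/m$.

Suppose that the construction succeeds. By induction, $g_l\le g_0+l\delta$ on the support of $C+\sum_{h\le i_l}A_h$, and $g_r\le g_l+(r-l)\delta$ on the support of $S_{i_l}$. Since $(A_{i_l}-S_{i_l})g_l\ge\mu_{i_l}$,
$$S_{i_l}g_r\le A_{i_l}g_0-\mu_{i_l}+r\delta L .$$
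Put $U=Cg_0+(m/r)\sum_a(A_{I_a}g_0-\mu_{I_a})$. Then
$$R(C+\hat S)\le(C+\hat S)g_r\le U+r\delta(|C|+mL)\le U+2nr\delta .$$

If the construction fails, we use $R(C+\hat S)\le(C+\hat S)g_0$ and $\mu_i\le|A_i|$ to obtain $R(C+\hat S)\le U+mL$. Since $\mathbf EU=R(C+A)-\sum\mu_i$, taking expectations and applying (2) proves (1). ∎

We now choose a sequence of time scales. Assume $V_n=o(n)$, fix an integer $J\ge2$, and put $\rho=1/J$ and $q_0=J^2$. For $j=1,\dots,J$ let $r_j$ and $k_j$ be the least positive integers with
$$\frac{V_{r_j}}{r_j}\le\frac{\rho}{q_{j-1}},\qquad \frac{V_{k_j}}{k_j}\le\frac{\rho}{r_jq_{j-1}},\qquad\text{and put}\quad m_j=Jr_j^2k_j,\quad q_j=m_jq_{j-1}. \tag{3}$$
Suppose that
$$q_J\text{ divides }n\qquad\text{and}\qquad n\ge16J^2q_J^2\log(n+1). \tag{4}$$
Put $L_j=n/q_j$ and $T=L_0=\rho^2n$. With the parameters $r_j,k_j,m_j,L_j$, the error terms in (1) total at most $5\rho L_{j-1}$.

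Assume for the present that $M$ is finite, and let $\mathcal E$ be the set of counting measures of mass at most $n$. Call a pair $(X,X')$ in $\mathcal E$ a *step* if $X'-X=\pm\epsilon$ for some move $\epsilon$. For $u:\mathcal E\to K$ and $\psi:\mathcal E\to[-\rho n,\rho n]$ define
$$h(X,X')=(X'-X)\,u(X\wedge X')-[R(X')-R(X)]-[\psi(X')-\psi(X)] .$$
We shall find $u$ and $\psi$ such that $h\le10\rho$ on every step. Reversing a step changes the sign of $h$, so $|h|\le10\rho$. Summing along $E_0,E_1,\dots,E_i$ then shows that the order-free strategy $u$ satisfies
$$|D_i|\le12\rho n,\qquad i\le n. \tag{5}$$

By the minimax theorem it suffices to fix the law $F$ of a random step $(X,X')$ and find $u,\psi$ with $\mathbf Eh\le10\rho$. Let $\gamma$ be the $l_1$ distance between the laws of $X$ and $X'$. The first two terms of $h$ together are at most one, and $\psi$ can be chosen so that $\mathbf E[\psi(X')-\psi(X)]=\rho n\gamma$. We may therefore assume $\gamma\le1/(\rho n)$ and take $\psi=0$.

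Put $\bar R=\mathbf E[R(X')-R(X)]$ and
$$Q=\min_u\mathbf E\,(X'-X)u(X\wedge X')=\sum_{Y\in\mathcal E}R(f(Y)),\qquad f(Y)=\sum_\epsilon[F(Y,Y+\epsilon)-F(Y+\epsilon,Y)]\,\epsilon .$$
Here $|Q|\le1$, and it remains to prove that
$$Q\le\bar R+10\rho. \tag{6}$$

Let $X_0,\dots,X_T$ be a Markov chain in which $X_0$ has the law of $X$ and the transition law is that of $X'$ given $X$. At states to which $X$ gives no mass, choose any step. A Markov kernel contracts $l_1$ distance, so the law of each $(X_t,X_{t+1})$ is within $T\gamma\le\rho$ of $F$. In particular,
$$\mathbf E[R(X_T)-R(X_0)]\le T(\bar R+\rho). \tag{7}$$

Distinguish the individual copies of each move, with the convention that a withdrawal removes the most recently added copy. For each $j$, partition the $T$ steps into consecutive intervals of length $L_j$. Call a copy *$j$-crossing* if it is added and withdrawn in the same $L_{j-1}$-interval but in different $L_j$-intervals. The partitions are nested, so a copy is $j$-crossing for at most one $j$. Hence we can fix a $j$ for which the expected number of $j$-crossing copies is at most $T/J=\rho T$. Write $L=L_j$ and $k=k_j$, and call the $L$-intervals *windows*.

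Consider one $L_{j-1}$-interval, and classify copies as follows:

- $C$ counts the copies present throughout the interval;
- $A_i$ counts those added in its $i$th window and still present at the end of the interval;
- $S_i$ counts those present at the start of the interval and withdrawn in its $i$th window.

The interval leads from $C+S$ to $C+A$. The change over its $i$th window differs from $A_i-S_i$ only through $j$-crossing copies. If this window is $(a,a+L]$, let $\Theta_a$ attain the minimum $\mu_i$ of Lemma 2. Since $Y_i\le X_a\wedge X_{a+L}$,
$$\Theta_a\in\mathcal C(X_a)\cap\mathcal C(X_{a+L}). \tag{8}$$
Summing (1) over the $L_{j-1}$-intervals, allowing one unit for each $j$-crossing copy, and using (7), we obtain
$$\mathbf E\sum_{\text{windows}}(X_{a+L}-X_a)\Theta_a\le T(\bar R+\rho+5\rho+\rho). \tag{9}$$

Although $\Theta_a$ depends on the future of the chain, (8) gives a lower bound for the same sum. We use one martingale in each direction of time, a device of Lyons and Zheng [10]. Let $\xi_t^+$ and $\xi_t^-$ be the positive and negative parts of $X_t-X_{t-1}$, and put
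$$p_t^+=\mathbf E[\xi_{t+1}^+\mid X_t],\qquad p_t^-=\mathbf E[\xi_t^-\mid X_t],\qquad 0<t<T .$$
By homogeneity, $\mathbf ER(p_t^+-p_t^-)=\sum_YR(f_t(Y))$. Here $f_t$ is defined like $f$, using the law of $(X_t,X_{t+1})$ in the first term and that of $(X_{t-1},X_t)$ in the second. Thus $\sum_Y|f_t(Y)-f(Y)|\le2\rho$, and
$$\mathbf E\,R(p_t^+-p_t^-)\ge Q-2\rho. \tag{10}$$

With all sums taken over $a<t<a+L$, we have
$$\begin{aligned}(X_{a+L}-X_a)\Theta_a&\ge\sum(\xi_{t+1}^+-\xi_t^-)\Theta_a-1\\
&\ge\sum R(p_t^+-p_t^-)-1-\max_{u\in\mathcal C(X_a)}\sum(p_t^+-\xi_{t+1}^+)u-\max_{u\in\mathcal C(X_{a+L})}\sum(\xi_t^--p_t^-)u .\end{aligned}$$
Given $X_a$, each sum in the first maximum is a sum of martingale differences. Given $X_{a+L}$, the same is true in the second maximum with time reversed, because the reversed chain is also Markov. Each difference lies conditionally in an interval of length one. By Hoeffding's lemma and the usual exponential bound for a maximum, each maximum has expectation at most $(\tfrac12Lk\log(n+1))^{1/2}$. Hence (10) gives
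$$\mathbf E(X_{a+L}-X_a)\Theta_a\ge L(Q-2\rho)-2-(2Lk\log(n+1))^{1/2}\ge L(Q-3\rho).$$
The last inequality follows from (4), since $k\le q_J$ and $L\ge n/q_J$. Comparison with (9) proves (6), and hence (5), for finite $M$.

Now let $M$ be arbitrary. The argument applies to each finite $M_0\subset M$ with the same parameters, since restricting player I does not increase regret. The maps $u:\mathcal E\to K$ satisfying (5) for all sequences from $M_0$ form a nonempty closed subset of the compact space $K^{\mathcal E}$. These subsets have the finite intersection property, so one map serves for all sequences. We have proved

THEOREM 1. *Assume* (A1), (A2) *with $B=1$, and $V_n=o(n)$. If $J\ge2$, $q_J$ is given by* (3), *and $n$ satisfies* (4), *then $W_n\le12n/J$.*

The first application determines the games in which the goal of [5] can be reached.

COROLLARY 1. *Under* (A1) *and* (A2), *there is an order-free strategy with*
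$$n^{-1}\sum_{i=1}^n\epsilon_i\sigma_i-R(G_n)\to0\quad\text{uniformly in }\boldsymbol\epsilon$$
*if and only if $V_n=o(n)$.*

PROOF. Necessity is immediate. For sufficiency, round $n$ up to a multiple of $q_J$. Theorem 1 and monotonicity give $\limsup W_n/n\le12B/J$ for every $J$, so $W_n=o(n)$.

At stages $2^{l-1}<i\le2^l$, use a strategy attaining $W_{2^l}$, applied to the full $E_{i-1}$. Over these stages the regret changes by the difference of two regrets of that strategy. Therefore
$$|D_n|\le2\sum_{0\le l\le\lceil\log_2n\rceil}W_{2^l}=o(n).\quad ∎ \tag{11}$$

COROLLARY 2. *Under* (A1) *and* (A2), *if $V_n=O(n^\beta)$ for some $\beta<1$, then there is an order-free strategy with*
$$n^{-1}\sum_{i=1}^n\epsilon_i\sigma_i-R(G_n)=O(1/\log\log n)\quad\text{uniformly in }\boldsymbol\epsilon .$$

PROOF. Since $q_{j-1}\ge J^2\ge4$, (3) gives $q_j\le q_{j-1}^{\,c}$ for a constant $c\ge2$ independent of $j$ and $J$. Thus $\log q_J\le2c^J\log J$. For $J=\lfloor\log\log n/(2\log c)\rfloor$ we get $q_J=n^{o(1)}$. For large $n$, the least multiple of $q_J$ not below $n$ is therefore at most $2n$ and satisfies (4). Hence $W_n=O(n/\log\log n)$, and (11) completes the proof. ∎

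**3. A game with countable $M$.** The iterated logarithm in Corollary 2 counts the time scales that fit into $n$ plays. We now show that this loss can be real.

Player I will have two kinds of moves, words and keys. To do well on words, player II must use a move fitted to the current block of stages at one of about $\log\log n$ scales. Such a move has reduced loss on one particular key. Player I can play the keys at those favorable times or at others, and the counts hardly reveal which.

Put
$$b_j=2^{2^{j+3}},\qquad P_0=1,\qquad P_j=(b_1\cdots b_j)^3\le b_j^6,\qquad c_j=2^{j+5}/b_j\le2^{-10}.$$
For each power of two $d\ge P_1$ we define a finite game $\Gamma_d$. Let $J=J(d)$ be the largest integer with $P_J\le d$, so that $J\le\log_2\log_2d$. For $0\le j\le J$, divide $\{0,\dots,d-1\}$ into consecutive *$j$-blocks* of length $\lambda_j=d/P_j$. Each $(j-1)$-block consists of $b_j^3$ of the $j$-blocks.

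Player I's moves in $\Gamma_d$ are the binary *words* of length $1$ to $d$, together with *keys*. For $1\le j\le J$, each $(j-1)$-block owns $b_j$ keys *of class $j$*, indexed by the residues modulo $b_j$. Let $\kappa_j(t,s)$ be the key with index $\lfloor t/\lambda_j\rfloor+s$ owned by the $(j-1)$-block containing $t$. Write $\kappa_j(t)=\kappa_j(t,0)$.

A move of player II is a triple $(v,j,S)$ with the following properties:

- $1\le j\le J$, and $v$ is a possibly empty binary word whose length $|v|<d$ is a multiple of $\lambda_j$;
- $S$ is a set of keys whose owning blocks contain $|v|$, and $\kappa_j(|v|)\in S$;
- the *price*, obtained by adding $c_l$ for each key of class $l$ in $S$, is at most $2$.

This move *accepts* the prefixes of $v$ and the extensions of $v$ by at most $\lambda_j$ letters. It also accepts the keys in $S$ and all keys whose owning blocks start at or after $|v|$. Its loss is its price on an accepted move of player I, and its price plus one on any other move of $\Gamma_d$.

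Let $\Gamma$ be the disjoint union of the $\Gamma_d$, with loss $3$ when the players use different components. Give player II an additional *idle* move with loss $3$ on every component, and give player I a *null* move on which all losses are zero. Then $M$ is countable and (A2) holds with $B=3$. Every sequence of distinct moves of player II converges pointwise to the idle move, so (A1) holds.

THEOREM 2. *In the game $\Gamma$, $V_n=O(n^{13/14}\log n)$. However, there is a constant $c>0$ such that, for all sufficiently large $n$, every order-free strategy satisfies*
$$\sup_{\boldsymbol\epsilon}|D_n|\ge c\,n/\log\log n. \tag{12}$$
*Consequently $W_n$ has exact order $n/\log\log n$.*

PROOF. We begin with $V_n$. For large $n$ let $j$ be the largest integer with $b_j^7\le n$. Then $P_j\le n^{6/7}$ and $c_j=O(n^{-1/14}\log n)$.

We describe a family of strategies indexed by instruction strings of $O(P_j\log n)$ binary digits. For every sequence of $n$ moves and every pure move $\sigma$, some member will have loss at most that of $\sigma$ plus $2c_j$ at all but $P_j+1$ stages. A member whose instructions cannot be carried out plays idle.

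If $\sigma$ is idle there is nothing to prove. Otherwise let $\sigma=(v,l,S)$ belong to $\Gamma_d$. The instructions name the first stage, if any, at which player I uses $\Gamma_d$. The strategy plays idle through that stage and then knows $d$. If $J(d)<j$, then $d<P_j$, and $O(P_j)$ further digits specify $\sigma$ itself. Assume therefore that $J(d)\ge j$.

We may also assume that $\sigma$ has price at most $3/2$, since otherwise $(\emptyset,j,\{\kappa_j(0)\})$ has no greater loss on any move. Let $v'$ be the longest prefix of $v$ whose length is a multiple of $\lambda_j$, and let $l'=\min(l,j)$. Let $S'$ consist of $\kappa_{l'}(|v'|)$ and the keys of $S$ of class at most $j$. Then $\sigma'=(v',l',S')$ is a legal move whose price exceeds that of $\sigma$ by at most $c_j$.

The move $\sigma'$ accepts everything that $\sigma$ accepts. For words, either $l\le j$ and $(v',l')=(v,l)$, or $l>j$ and $|v|+\lambda_l\le|v'|+\lambda_j$. A discarded key is owned by a block lying inside the $j$-block that starts at $|v'|$, so it remains accepted.

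The instructions specify $l'$, $|v'|/\lambda_j$ and $S'$, which takes $O(P_j)$ digits. The strategy maintains a prefix $y$ of $v'$, initially empty, whose length is a multiple of $\lambda_j$. Once $y=v'$ it plays $\sigma'$. Until then it plays $(y,j,S_y)$, where $S_y$ consists of $\kappa_j(|y|)$ and those keys of $S'$ whose blocks start before $|y|$. This move is legal, costs at most $c_j$ more than $\sigma'$, and accepts every key that $\sigma'$ accepts.

Suppose that it rejects a word $x$ accepted by $\sigma'$. Then $x$ is a prefix or an extension of $v'$, and $|x|>|y|+\lambda_j$. The first $|y|+\lambda_j$ letters of $x$ thus form a prefix of $v'$, and the strategy takes them as its new $y$. There are fewer than $P_j$ such stages, and the instructions list them. This completes the description of the family.

For $N$ strategies with losses in $[0,3]$, exponential weighting ([3], Theorem 2.2) keeps total risk within $3(\tfrac12n\log N)^{1/2}$ of the best of them at every stage up to $n$. Hence
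$$V_n\le2c_jn+3(P_j+1)+O\big((nP_j\log n)^{1/2}\big)=O(n^{13/14}\log n).$$

We turn to (12). Fix an order-free strategy $u$, represent each $u(X)$ as a mixture of pure moves, and put $W=\sup_{\boldsymbol\epsilon}|D_n|$. Padding with null moves shows that $|D_i|\le W$ for all $i\le n$. Choose a power of two $d$ with $n/8<d\le n/4$, and put
$$\theta=\tfrac1{16},\qquad H_j=b_j^{3/2}\lambda_j,\qquad \eta=\sum_{j\ge1}b_j^{-1/2}<\tfrac1{255}.$$

For each vector $s=(s_1,\dots,s_J)$ of residues, consider the following random sequence in $\Gamma_d$. All its random choices are independent.

(a) Each key of class $j$ is first played a number of times uniform on $\{0,\dots,H_j-1\}$, the keys being taken in a fixed order. This takes at most $\sum_jP_{j-1}b_jH_j\le\eta d$ moves.

(b) Then come rounds $t=0,\dots,d-1$. In round $t$ the keys $\kappa_j(t,s_j)$, $j=1,\dots,J$, are *offered* in turn, and each is played with probability $\theta/J$. The round ends with the word $x_{t+1}$, obtained by appending a fair binary digit to $x_t$. The word $x_0$ is empty.

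Write $\mathbf E_s$ for expectation and $\Lambda(s)$ for the expected total risk of $u$. The number of keys played in (b) is binomial with mean $\theta d$, and exceeds $2d$ with probability at most $e^{-d}$. Thus the length exceeds $n$ with probability at most $e^{-d}$, and it never exceeds $(J+2)d$. For large $n$, the expected final regret therefore has absolute value at most $W+1$.

Each key of class $j$ is offered $b_j^2\lambda_j$ times in all, whatever $s$ is. So the law of the final counting measure does not depend on $s$, and
$$\Lambda(s)-\Lambda(0)\le2(W+1). \tag{13}$$

The intermediate laws are also nearly independent of $s$. This follows from the translation estimate for uniform perturbations used in [8] and [5], which here works for player I. At any point of (b) the key counts are independent, each being a uniform variable plus a binomial variable. Changing $s$ alters the number of offers made so far only for keys owned by the current blocks, and by at most $\lambda_j$ for a key of class $j$. Translating the uniform variable by $z$ changes the probability of any event by at most $z/H_j$. Consequently, the probabilities of any event concerning the current counting measure under $s$ and under $0$ differ by at most
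$$\sum_{j=1}^J b_j\,\frac{\lambda_j\theta/J}{H_j}\le\frac{\theta\eta}{J}. \tag{14}$$

Let $X_{t,j}$ be the counting measure just before the $j$th offer of round $t$, and define
$$\Delta_{t,j}(\sigma)=b_j^{-1}\sum_{s_j}\kappa_j(t,s_j)\sigma-\kappa_j(t)\sigma .$$
By (14), replacing the law of the counting measure under $s$ by its law under $0$ changes the expected risk of a round by at most $3(1+\theta)\theta\eta/J<\theta/(64J)$. The risk in (a) does not depend on $s$. Averaging (13) over $s$ therefore gives
$$2(W+1)\ge\frac\theta J\Big\{\sum_{t,j}\mathbf E_0\,\Delta_{t,j}(u(X_{t,j}))-\frac d{64}\Big\}. \tag{15}$$

We evaluate $\Delta_{t,j}$ on pure moves. It vanishes on moves outside $\Gamma_d$. It also vanishes on $(v,l,S)$ if the $(j-1)$-block containing $t$ starts at or after $|v|$. Otherwise it equals the indicator of $\kappa_j(t)\in S$ minus the fraction of that block's keys lying in $S$. The bound on the price makes this fraction at most $2/(c_jb_j)=2^{-j-4}$. Thus in all cases
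$$\Delta_{t,j}\ge-2^{-j-4}. \tag{16}$$

Call a pure move *ready* in round $t$ if it belongs to $\Gamma_d$ and accepts both one-letter extensions of $x_t$. If $(v,j,S)$ is ready, then $v$ is a prefix of $x_t$ and $|v|\le t<|v|+\lambda_j$. In particular $\kappa_j(t)=\kappa_j(|v|)\in S$.

Call $t$ *regular* if, for every $j$, it lies outside the first $j$-block of its $(j-1)$-block. At most $d\sum b_j^{-3}<d/64$ rounds are not regular. In a regular round, a ready move $(v,j,S)$ has $\Delta_{t,j}\ge1-2^{-j-4}$.

Let $g_t$ be the probability, for $s=0$, that the pure move selected by $u(X_{t,1})$ is ready. With probability at least $1-\theta$, independently of $X_{t,1}$, no key is played in round $t$. On that event the counting measure stays the same until the word is played. Together with (16), this shows that for regular $t$,
$$\sum_j\mathbf E_0\,\Delta_{t,j}(u(X_{t,j}))\ge(1-\theta)g_t-\tfrac1{16}\ge g_t-\tfrac18 .$$
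In the other rounds the sum is at least $-1/16$. Substitution in (15) yields
$$2(W+1)\ge\frac1{16J}\Big\{\sum_tg_t-\frac{5d}{32}\Big\}. \tag{17}$$

On the other hand, a move that is not ready has expected loss at least $1/2$ on $x_{t+1}$. Hence $\Lambda(0)\ge\frac12(1-\theta)\sum_t(1-g_t)$. In hindsight, let $v$ be the prefix of $x_d$ of length $d-\lambda_J$. The move $(v,J,\{\kappa_J(|v|)\})$ accepts every word played, so its expected total loss is at most
$$(\theta+\eta)d+c_J(1+\theta+\eta)d<d/8.$$
It follows that
$$W+1\ge\frac{15}{32}\sum_t(1-g_t)-\frac d8. \tag{18}$$

If $\sum g_t\ge d/2$ use (17), and otherwise use (18). In either case $W+1\ge d/(100J)$. Since $d>n/8$ and $J\le\log_2\log_2n$, this proves (12). The last assertion of the theorem follows from Corollary 2. ∎

**4. Concluding remarks.** We first verify that neither requirement in the definition of $W_n$ is costly alone. Let $\mathcal A$ be a strategy attaining $V_n$.

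There is an order-free strategy with $D_i\le V_n$ for $i\le n$. Let $U(X)$ be the largest total risk of $\mathcal A$ over the orderings of $X$, and let $u(X)$ be its response to a maximizing ordering. Then $U(X)+\epsilon u(X)\le U(X+\epsilon)$. So the total risk of $u$ through stage $i$ is at most $U(E_i)\le R(E_i)+V_n$.

There is also a strategy, using the order of play, with $-B\le D_i\le V_n+B$ for $i\le n$. When $D_{i-1}<0$, play Bayes against $E_{i-1}$; this cannot decrease the regret. During each maximal run of stages with $D_{i-1}\ge0$, use a fresh copy of $\mathcal A$. One stage changes the regret by at most $B$, so $D_i\ge-B$ and each run starts with regret at most $B$. Since $R(w+w')\ge R(w)+R(w')$, a run increases the regret by at most $V_n$.

In the game $\Gamma$, then, either requirement alone permits a polynomial rate, while the two together permit only $1/\log\log n$. In particular, any order-free strategy whose regret in $\Gamma$ is bounded above by $o(n/\log\log n)$ must beat the Bayes envelope by order $n/\log\log n$ on some sequences.

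Two limitations remain. The strategy of Theorem 1 comes from the minimax theorem and compactness, and we have not represented it as a Bayes response to a perturbation of $G_{i-1}$. Also, Theorem 2 shows that Corollary 2 is sharp for $13/14<\beta<1$, and we have made no attempt to minimize this exponent. We do not know whether Hannan's rate $V_n=O(n^{1/2})$ forces a better two-sided rate.
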